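# A short proof of the Di Masi–Stettner theorem on risk sensitive control under minorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Di Masi and Stettner on the Bellman equation of long run risk sensitive control, with bounded continuous cost and compact control set. A continuous solution is obtained from minorization, a positive continuous transition density, and their moment bound for approximating processes. Their two remaining assumptions are not needed, and the reference measure of the density is arbitrary. If in addition their exponential moment condition on the regeneration time holds for every stationary control, the resulting control is optimal among all admissible controls, not only among stationary ones.

**Key words:** risk sensitive control, Bellman equation, minorization, Lyapunov function

**AMS subject classification:** primary: 93E20; secondary: 60J05, 93C55

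## 1 Introduction

Let $E$ be a Polish space and $U$ a compact metric space. A process $(x_n)$ in $E$ moves according to the kernel $P^{a_n}(x_n,\cdot)$. The control $(a_n)$ is *admissible* if $a_n\in U$ is measurable with respect to $\mathcal F_n=\sigma\{x_0,\dots,x_n\}$, and *stationary* if $a_n=u(x_n)$ with $u$ Borel. For a bounded continuous $c:E\times U\to\mathbb R$ and $\gamma>0$, put $f=\gamma c$. The cost to be minimized is

$$J_x((a_n))=\limsup_{n\to\infty}\frac1n\ln E_x^{(a_n)}\exp\sum_{i=0}^{n-1}f(x_i,a_i).$$

With $h=e^w$ and $P^ah(x)=\int h(y)P^a(x,dy)$, the Bellman equation reads

$$h(x)=\min_{a\in U}e^{f(x,a)-\lambda}P^ah(x),\qquad x\in E.\tag{1}$$

We keep the labels of [7] for the assumptions. The following two hold throughout.

**(A1)** There are $\beta>0$, a compact set $C$ and a probability $\nu$ with $\nu(C)=1$ such that $P^a(x,\cdot)\ge\beta\nu$ for $x\in C$, $a\in U$.

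**(A4)** $P^a(x,dy)=p(x,a,y)\,\mu(dy)$, where $\mu$ is a measure on $E$ and $p$ is positive and continuous.

Theorem 1 of [7] solves (1) under (A1), (A4), two recurrence assumptions (A2), (A3), and a moment bound (A5). Under a further condition (D1), it proves optimality among stationary controls. Conditions (A5) and (D1) are stated in Section 3.

In [7] the measure in (A4) is written as the $\nu$ of (A1). Read this way, the theorem follows at once from the uniformly ergodic case (Corollary 1). The Gaussian example of [7] needs $\mu\ne\nu$, however, so we prove the theorem for arbitrary $\mu$ (Theorem 1).

The proof in [7] develops the multiplicative Poisson equation of the split chain, transfers its solutions to the original chain, and identifies its eigenvalue with the cost of each stationary control. It also relies on the existence theorem of [6]. We use none of these results. Existence follows from one uniform integrability estimate, and the upper bound on the cost from a two-line iteration. The lower bound comes from Lemma 3, which turns (D1) into a single Lyapunov function for all controls. Splitting serves only to interpret the hypotheses.

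Several ideas are borrowed. The application of Ascoli's theorem to the approximating equations and the Hölder argument in Step 2 come from [7]. Proposition 1 is known (see [6]), and we prove it by the oscillation argument of Birkhoff and Hopf [2], [8]. Biswas and Pradhan [4] dominate eigenfunctions by a common Lyapunov function on a countable space. There this function is assumed, whereas here it is constructed. Relations between uniform recurrence conditions for countable models are studied in [5]. For the optimality inequality on Borel spaces see [9], and for a survey see [3].

**Conventions.** Adding a constant to $c$ only shifts the costs and $\lambda$. We therefore assume

$$0\le f\le\kappa:=\gamma(\sup c-\inf c).$$

By Scheffé's lemma, $(x,a)\mapsto P^a(x,\cdot)$ is continuous in the total variation norm $\|\cdot\|$. Hence $P^ag(x)$ is continuous in $(x,a)$ for bounded Borel $g$. We also use the standard fact that the minimum over $U$ of a continuous function on $E\times U$ is continuous and is attained by a Borel selector [1, Section 7.5].

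Given a solution $(\lambda,h)$ of (1), put

$$Z_n=\exp\sum_{i=0}^{n-1}(f(x_i,a_i)-\lambda),\qquad X_n=Z_nh(x_n).$$

Then $E[X_{n+1}\mid\mathcal F_n]\ge X_n$ for every admissible control, with equality for a minimizing selector of (1). Moreover $J_x((a_n))-\lambda=\limsup_n n^{-1}\ln E_xZ_n$.

## 2 Uniformly ergodic processes

Call a controlled transition kernel $R^a(x,\cdot)$ *regular* if it is continuous in total variation and, for some probability $m$ and some $\delta>0$,

$$\delta m\le R^a(x,\cdot)\le\delta^{-1}m\qquad\text{for all }x,a.$$

**Proposition 1.** *For a regular kernel, (1) has a solution with $\lambda\in[0,\kappa]$ and $\ln h$ bounded and continuous. The minimal cost over admissible controls is $\lambda$, and every minimizing selector is optimal.*

**Proof.** Let $\Phi g=\min_ae^fR^ag$, and decrease $\delta$ so that $\delta m\le e^fR^a\le\delta^{-1}m$. The map $\Phi$ is positively homogeneous. For bounded $0\le g\le g'$,

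$$\Phi g'-\Phi g\ge\delta\,m(g'-g),\qquad \Phi g\le\delta^{-1}m(g).$$

Put $v_n=\Phi^n1$, and suppose that $v_{n+1}/v_n$ takes values in $[A,B]$. For $n=0$ this holds with $[1,e^\kappa]$. With $s=m(v_{n+1})/m(v_n)\in[A,B]$,

$$v_{n+2}-Av_{n+1}\ge\delta(s-A)\,m(v_n)\ge\delta^2(s-A)\,v_{n+1}.$$

Likewise $Bv_{n+1}-v_{n+2}\ge\delta^2(B-s)v_{n+1}$. So $v_{n+2}/v_{n+1}$ takes values in a subinterval of $[A,B]$ of length $(1-\delta^2)(B-A)$.

These nested intervals shrink geometrically to a point $e^\lambda$. Hence $\ln v_n-n\lambda$ converges uniformly to a bounded continuous function $\ln h$, and $\Phi h=e^\lambda h$.

Finally, $E_xX_n\ge h(x)$, with equality for a minimizing selector. Since $h(x_n)$ stays between two positive constants, the assertions about the cost follow. □

**Corollary 1.** *If (A1) and (A4) hold with $\mu=\nu$, then (1) has a positive continuous solution, $\lambda$ is the minimal cost over admissible controls, and every minimizing selector is optimal.*

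**Proof.** Here $P^a(x,C)=1$ for all $x,a$. On the compact set $C\times U\times C$, the density $p$ lies between two positive constants. So Proposition 1 solves (1) on $C$, and the right side of (1) extends $h$ to a positive continuous solution on $E$. Since $x_n\in C$ for $n\ge1$, the last paragraph of the preceding proof applies. □

## 3 Approximation and splitting

Let $P_N$ be regular kernels such that

$$\sup_{x\in K,\,a\in U}\|P_N^a(x,\cdot)-P^a(x,\cdot)\|\to0\quad\text{for every compact }K\subset E.\tag{2}$$

Remark 1 checks these properties for the truncations used in [7]. Let $\lambda_N$, $h_N$ and a minimizing selector $u_N$ be given by Proposition 1 for $P_N$, with $\max_Ch_N=1$. We write $E_x^N$ for expectation under $P_N$ and $u_N$. Under $E^N_x$, the variables $Z_n$ and $X_n$ are formed with $\lambda_N$ and $h_N$.

The split chain [10] is defined as follows. Put $Q^a(x,\cdot)=P^a(x,\cdot)-\beta1_C(x)\nu$. At each visit to $C$, toss a coin that shows heads with probability $\beta$. The next state is drawn from $\nu$ after a head, and from $Q^a(x,\cdot)/(1-\beta)$ after a tail. This leaves the law of $(x_n)$ unchanged. An initial condition for the split chain is a state $x$ together with, if $x\in C$, the result of the toss at time $0$. Let $T$ be the first time $n\ge1$ of a head; it is called $\tau_{C_1}$ in [7].

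**(D1)** Under the stationary control considered, $\hat E\,e^{\kappa T}<\infty$ for every initial condition.

The next assumption concerns the split chains of the $P_N$. It presupposes that they satisfy (A1), with a constant that does not depend on $N$ and that we also denote by $\beta$.

**(A5)** There is $\varepsilon>0$ such that for every compact $K\subset E$,

$$\sup\ \hat E^{a,N}\exp\Big\{(1+\varepsilon)\sum_{i=1}^{T}\big(f(x_i,u_N(x_i))-\lambda_N\big)\Big\}<\infty .$$

Here the control is $a$ at time $0$ and $u_N$ afterwards. The supremum is over $N$, $a\in U$ and all initial conditions with $x_0\in K$.

The following two lemmas contain all that we need from these conditions. Let $\sigma=\inf\{n\ge0:x_n\in C\}$ and $g_N(x)=E_x^NZ_\sigma^{1+\varepsilon}$.

**Lemma 1.** *Under (A5), $h_N(x)\le E_x^NZ_\sigma$, and for every compact $K$,*

$$M(K):=\sup_N\ \sup_{x\in K,\,a\in U}P_N^ag_N(x)<\infty.\tag{3}$$

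**Proof.** Fix $N$. By regularity and minorization, $P_N^a(x,C)$ is bounded away from zero, so $\sigma<\infty$ a.s. Since $\ln h_N$ is bounded, there is $\vartheta<1$ with $P_N^a(1_{C^c}h_N)\le\vartheta P_N^ah_N$. Thus $E_x^N[X_n;\sigma>n]\le\vartheta^nh_N(x)\to0$. Stopping the martingale $X_n$ gives $h_N(x)=E_x^NX_\sigma\le E_x^NZ_\sigma$.

Let $\tau$ be the first time $n\ge1$ with $x_n\in C$. Then

$$P_N^ag_N(x)=E_x^{a,N}\exp\Big\{(1+\varepsilon)\sum_{i=1}^{\tau-1}\big(f(x_i,u_N(x_i))-\lambda_N\big)\Big\}.$$

Given the path up to $\tau$, we have $T=\tau$ with probability $\beta$. Also $f-\lambda_N\ge-\kappa$. So the expectation in (A5), averaged over the initial toss, is at least $\beta e^{-(1+\varepsilon)\kappa}P_N^ag_N(x)$. □

**Lemma 2.** *If (D1) holds for $u$, there is a Borel function $V:E\to[1,\infty)$ with*

$$e^\kappa Q^uV\le V,\qquad\nu(V)<\infty.\tag{4}$$

**Proof.** Let $T_0\le T$ be the first time $n\ge0$ of a head. Put $V(x)=\hat E_xe^{\kappa T_0}<\infty$, the initial toss being random. Conditioning on the first step gives $V=\beta1_C+e^\kappa Q^uV$. Starting from a head gives $e^\kappa\nu(V)=\hat Ee^{\kappa T}<\infty$. □

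## 4 Risk sensitive Bellman equation

The function $V$ depends on $u$, and (D1) assumes no uniformity in $u$. Uniformity nevertheless follows, because after a tail the process can start a new excursion from anywhere outside $C$.

**Lemma 3.** *Let $\kappa>0$, and let (D1) hold for every stationary control. Then there is a Borel function $W:E\to[1,\infty]$, finite $\mu$-a.e., such that*

$$e^\kappa P^aW(x)\le W(x)\qquad\text{for }x\notin C,\ a\in U.\tag{5}$$

**Proof.** For $k\ge1$, monotone iteration from the constant $1$ gives a solution of

$$W_k=1\ \text{ on }C,\qquad W_k=\min\{k,\ e^\kappa\max_aP^aW_k\}\ \text{ off }C.$$

These solutions increase with $k$, and their limit $W$ satisfies (5) by monotone convergence. It remains to prove finiteness.

Fix $k$, and let $u$ be a Borel maximizer of $P^aW_k$. Take $V$ from Lemma 2 for this $u$, and put $b=\inf_CV\in[1,\infty)$. Off $C$ we have $e^\kappa P^uV\le V$. Optional stopping therefore gives $\sigma<\infty$ a.s. and $b\,E_x^ue^{\kappa\sigma}\le V(x)$. Off $C$ we also have $W_k\le e^\kappa P^uW_k$. Since $W_k$ is bounded, dominated convergence gives

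$$W_k(x)\le\lim_nE_x^u\big[e^{\kappa(\sigma\wedge n)}W_k(x_{\sigma\wedge n})\big]=E_x^ue^{\kappa\sigma}\le V(x)/b.$$

Now define

$$\eta(dy)=1_{C^c}(y)\min_{x\in C,\,a\in U}p(x,a,y)\,\mu(dy).$$

As $\nu(C^c)=0$, we have $Q^a(x,\cdot)\ge\eta$ for $x\in C$. By (4), $V\ge\eta(V)$ on $C$, and so

$$b\ge\eta(V)\ge b\,\eta(W_k).$$

Thus $\eta(W_k)\le1$ for every $k$, and $\eta(W)\le1$. The density of $\eta$ is positive off $C$, and $W=1$ on $C$. Hence $W<\infty$ $\mu$-a.e. □

**Theorem 1.** *Assume (A1) and (A4), and assume (A5) for a sequence of regular kernels satisfying (2). Then there are a constant $\lambda$ and a continuous $w:E\to\mathbb R$ with the following properties.*

*(i) The pair $\lambda$, $h=e^w$ solves (1), and the minimum is attained by a Borel selector.*

*(ii) If an admissible control satisfies*

$$\limsup_{n\to\infty}E_x^{(a_n)}\big[(P^{a_n}e^w(x_n))^\alpha\big]<\infty\quad\text{for every }\alpha>1,$$

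*then $\lambda\le J_x((a_n))$.*

*(iii) If (D1) holds for every stationary control, then for every Borel minimizing selector $\hat u$, every $x$ and every admissible control,*

$$J_x((\hat u(x_n)))=\lambda\le J_x((a_n)).$$

**Proof.**

*Step 1. Existence.* By Lemma 1 and Jensen's inequality, $h_N^{1+\varepsilon}\le g_N$. Put $G_N(x,a)=P_N^ah_N(x)$. Since $(h_N-t)^+\le t^{-\varepsilon}h_N^{1+\varepsilon}$ for $t>0$, (3) gives

$$0\le G_N(x,a)-P_N^a(h_N\wedge t)(x)\le M(K)\,t^{-\varepsilon}\quad\text{on }K\times U.\tag{6}$$

By (2), the kernels $P_N$ are equicontinuous in total variation on $K\times U$. So for fixed $t$, the functions $P_N^a(h_N\wedge t)(x)$ are uniformly bounded and equicontinuous there. By (6), the same holds for the $G_N$.

In a metric space, equicontinuity on all compact sets implies equicontinuity at every point. By Ascoli's theorem we may thus pass to a subsequence along which $\lambda_N\to\lambda\in[0,\kappa]$ and $G_N\to G$ uniformly on compact sets, with $G$ continuous. Then

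$$h_N=\min_ae^{f-\lambda_N}G_N\ \longrightarrow\ h:=\min_ae^{f-\lambda}G$$

uniformly on compact sets. In particular $h$ is continuous and $\max_Ch=1$.

In (6), let $N\to\infty$, using (2) and bounded convergence, and then let $t\to\infty$. This gives $G(x,a)=P^ah(x)$, which is (1). As $h\not\equiv0$, equation (1) forces $\mu(h>0)>0$. Then $G>0$ everywhere by (A4), and so $h>0$. This proves (i), with $w=\ln h$.

*Step 2. Proof of (ii).* Let $1/r+1/\alpha=1$. Since $Z_n\le e^{\kappa n}$, Hölder's inequality gives

$$h(x)\le E_x\big[Z_{n+1}P^{a_n}h(x_n)\big]\le\big(e^{\kappa(r-1)(n+1)}E_xZ_{n+1}\big)^{1/r}\big(E_x(P^{a_n}h(x_n))^\alpha\big)^{1/\alpha}.$$

The last factor is bounded for large $n$. Therefore $0\le\kappa(r-1)+J_x((a_n))-\lambda$. Now let $\alpha\to\infty$, so that $r\to1$.

*Step 3. The cost of $\hat u$ is at most $\lambda$.* From here on we assume the hypothesis of (iii). Let $Lg(x)=e^{f(x,\hat u(x))-\lambda}P^{\hat u(x)}g(x)$, so that $Lh=h$. Take $V$ from Lemma 2 for $\hat u$. Since $\min_Ch>0$, there is a constant $D$ with

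$$LV\le e^\kappa Q^{\hat u}V+e^\kappa\beta\nu(V)1_C\le V+Dh.$$

Iterating, $E_x^{\hat u}Z_n=L^n1(x)\le L^nV(x)\le V(x)+nDh(x)$. Hence $J_x((\hat u(x_n)))\le\lambda$.

It remains to show that every admissible control costs at least $\lambda$. Costs are nonnegative, so we may assume $\lambda>0$. Then $\kappa>0$, and Lemma 3 applies.

*Step 4. We have $h\le W$.* Put $F_{N,n}(x)=E_x^Ne^{\kappa(\sigma\wedge n)}$. We show by induction on $n$ that

$$\limsup_NF_{N,n}\le W.\tag{7}$$

This is clear for $n=0$, and on $C$. For $x\notin C$,

$$F_{N,n+1}(x)=e^\kappa P_N^{u_N(x)}F_{N,n}(x).$$

Take a subsequence that realizes the upper limit of the left side and along which $u_N(x)$ converges, say to $a$. Along it, $P_N^{u_N(x)}(x,\cdot)\to P^a(x,\cdot)$ in total variation. Since $F_{N,n}\le e^{\kappa n}$, Fatou's lemma and the induction hypothesis bound the upper limit by $e^\kappa P^aW(x)\le W(x)$. This proves (7).

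Next, $Z_\sigma\le e^{\kappa\sigma}$. Distinguishing whether or not $Z_\sigma\le e^{\kappa n}$, we obtain from Lemma 1

$$h_N(x)\le E_x^NZ_\sigma\le F_{N,n}(x)+e^{-\varepsilon\kappa n}g_N(x).$$

Here $g_N=1$ on $C$, and $g_N(x)\le e^{(1+\varepsilon)\kappa}M(\{x\})$ off $C$. Let $N\to\infty$ and then $n\to\infty$ to get $h(x)\le W(x)$.

*Step 5. Every admissible control costs at least $\lambda$.* Fix $n\ge1$, and let $\rho$ be the first time $k\ge n$ with $x_k\in C$. We stop $X$ at $\rho\wedge(n+j)$. If $\rho\le n+j$, then $X_\rho\le Z_\rho$, because $h\le1$ on $C$. Otherwise $X_{n+j}\le Z_ne^{(\kappa-\lambda)j}W(x_{n+j})$ by Step 4. Applying (5) $j$ times gives

$$X_n\le E\big[X_{\rho\wedge(n+j)}\mid\mathcal F_n\big]\le E\Big[\sum_{k\ge n}Z_k\ \Big|\ \mathcal F_n\Big]+e^{-\lambda j}Z_nW(x_n).$$

The law of $x_n$ is absolutely continuous with respect to $\mu$, so $W(x_n)<\infty$ a.s. Let $j\to\infty$ and then take expectations:

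$$0<h(x)\le E_xX_n\le\sum_{k\ge n}E_xZ_k\qquad\text{for every }n\ge1.$$

The series $\sum_kE_xZ_k$ therefore diverges. By the root test, $J_x((a_n))\ge\lambda$. □

## 5 Remarks on the assumptions

The first two remarks check that the hypothesis (A5) of [7] is covered by Theorem 1.

**Remark 1 (the truncations).** Fix $\theta\in E$ and $\bar a\in U$. Let $|y|$ be the distance from $y$ to $\theta$, and put

$$B_N=\{|y|\le N\},\qquad\chi_N(y)=\min\{1,(N+1-|y|)^+\},\qquad m=P^{\bar a}(\theta,\cdot).$$

In [7], $P_N^a(x,\cdot)$ is the normalization of

$$\chi_N(y)\,P^a(\pi_Nx,dy)+(1-\chi_N(y))\,m(dy),\tag{8}$$

where $\pi_N$ is the radial projection onto $B_N$. This construction tacitly needs a continuous retraction $\pi_N$ and, for regularity, compact balls, as in $\mathbb R^d$.

In that setting (8) is continuous in total variation. Its density with respect to $m$ lies between two positive constants, because $p$ does so on $B_N\times U\times B_{N+1}$. For $x\in B_N$, its distance from $P^a(x,\cdot)$ is at most $P^a(x,B_N^c)+m(B_N^c)$. By Dini's theorem this tends to zero uniformly on compact sets. Normalization preserves these three properties, so the $P_N$ are regular and satisfy (2).

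On other spaces, [7] relies on these same properties (its Lemma 5) to define $u_N$, and Theorem 1 applies whenever they hold. Corollary 1 needs no approximation and holds on every Polish space.

**Remark 2 (the constants and controls in (A5)).** In [7], (A5) is written with the unique number $\ell$ for which $\hat E\exp\sum_{i=1}^T(f-\ell)=1$, under $P_N$ and $u_N$, starting from a head. This number is $\lambda_N$. Indeed, the martingale $X_n$ can be stopped at $T+1$, as in Lemma 1. At each step a fixed fraction of its remaining mass enters $C$, and there a fraction at least $\beta\nu(h_N)/\sup h_N$ corresponds to a head. Both $x_1$ and $x_{T+1}$ are drawn from $\nu$, so

$$\nu(h_N)=\nu(h_N)\,\hat E\exp\sum_{i=1}^T(f-\lambda_N).$$

It also makes no difference if $u_N$ is an arbitrary optimal stationary control for $P_N$. Let $L=e^{f-\lambda_N}P_N^{u_N}$, so that $Lh_N\ge h_N$. If this inequality were strict on a set of positive measure, regularity would give $L^2h_N\ge(1+\delta')h_N$ for some $\delta'>0$, contradicting optimality. So $u_N$ agrees with a minimizing selector outside a set that is null for $P_N$, and such a set does not affect (A5).

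**Remark 3.** Assumptions (A2) and (A3) of [7] were not used, and (A5) entered only through (3). Inequality (58) of [7] is obtained by iterating the Bellman inequality up to the random time $T$. When $w$ is unbounded, this requires a remainder term to vanish, which is not verified there. In the present proof, Lemma 3 and Step 4 control the corresponding remainder, for all admissible controls.
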